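# Teaching with Ties: The Teaching Dimension and Poisoning Threshold of Multiclass Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of examples needed to make a learner output a prescribed model is its *teaching dimension* when the data provider is helpful, and determines its *poisoning threshold* when the provider is hostile. This number is understood for binary linear classifiers. For three or more classes, and for neural networks, the known closed form is only a lower bound, derived from one scalar consequence of the optimality conditions. We prove that this bound is tight. Specifically, for softmax regression with $K$ classes, weight decay $\lambda$ and a full-rank target $W$, the teaching dimension is $\lambda\|W\|^2/\tau_K+O(K)$, where $\tau_Ke^{\tau_K+1}=K-1$. An additive term of order $K$ is unavoidable. The same constant gives the exact poisoning threshold of softmax regression and of generic pyramidal leaky-ReLU networks of any depth. For a class of two-layer ReLU networks, we further show that the same budget makes the target the unique global minimizer, up to neuron permutations. Our proofs convert a gradient attack into data, using examples on which two classes tie.

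## 1 Introduction

Whoever supplies data to a learning algorithm has some control over its output. A teacher may use this control to convey a model with few examples (Goldman & Kearns, 1995). An attacker may use it to impose a model against the data of honest users (Mei & Zhu, 2015; Suya et al., 2021). Both need to know how many examples it takes.

For binary logistic regression with weight decay $\lambda$, Liu & Zhu (2016) proved that teaching $\theta$ takes exactly $\lceil\lambda\|\theta\|^2/\tau_2\rceil$ examples, where $\tau_2\approx0.278$. Their analysis covers linear models with one output, and they left nonlinear learners open. Lu et al. (2023) asked which fraction of poisoned data makes a target stationary. They found the exact threshold for binary logistic regression. For $K$ classes and for neural networks, they obtained a closed-form *necessary* condition, which involves the positive solution $\tau_K$ of

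$$\tau_K\,e^{\tau_K+1}=K-1 .$$

There is reason to doubt that this condition suffices. Stationarity imposes one equation per parameter, whereas the condition tests a single combination of these equations. Moreover, the examples that are optimal for this combination have prescribed logits, which leaves too little freedom to satisfy the other equations.

We prove that the other equations can nevertheless be satisfied at almost no cost. Our starting point is the equivalence of Farhadkhani et al. (2022) between gradient attacks and data poisoning. They first find the gradient that holds the model at the target, and then manufacture data with the same effect. For least squares, they show that one example suffices. For classification, they place examples near the subspace where all labels are equally likely, without determining how many are needed. We turn this idea into an exact construction, using inputs on which just *two* classes tie.

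**Contributions.** Our main theorem computes the number of examples needed to produce any attainable gradient, up to an additive term that does not depend on the gradient. It holds under a condition that we call *rigidity*, and it has three consequences.

First, we determine the teaching dimension of full-rank softmax regression up to an additive $2K+2$, and exactly when the target is small.

Second, we show that the necessary condition of Lu et al. is the exact poisoning threshold, for full-rank softmax regression and for generic pyramidal leaky-ReLU networks. Since $\tau_{10}\approx1.101$, the binary formula overestimates the cost of attacking ten classes by a factor close to four.

Third, we go beyond stationarity. We find the teaching dimension of a nonconvex learner, a two-layer ReLU network, up to an additive constant.

As in the closed forms above, inputs range over all of $\mathbb R^d$. Our models have no bias terms, and some of our examples have large norms.

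**Related work.** The lower bound (Lemma 1) is due to Liu & Zhu (2016) for two classes and to Lu et al. (2023) for $K$ classes. The latter also express reachability as membership in a convex hull of gradients. Our contribution is the matching upper bound, with a finite count of unweighted examples.

Koh et al. (2022) bound the number of *distinct* poisoned points, whereas we count repetitions. Bouaziz et al. (2024) invert gradient attacks on networks empirically. Costa et al. (2026) reformulate the poisoning of logistic regression through convex duality, and mention the multinomial case as a possible extension.

Teaching with boundary points and one anchor was used by Kumar et al. (2021) for kernel perceptrons. Reading neurons off the bends of a piecewise linear map, or of its decision boundary, is an idea from model extraction (Rolnick & Kording, 2020; Carlini et al., 2025). The argument for Theorem 2(b) is the classical one for the indecomposability of simplicial polytopes (Shephard, 1963).

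**Structure of the paper.** Section 2 sets up the problem. Section 3 states the main theorem and derives the poisoning threshold. Section 4 establishes rigidity for softmax regression and for networks. Section 5 treats global minima, and Section 6 concludes. Full proofs are in the Appendix.

## 2 A General Teaching Framework

Let $K\ge2$ and $H=\{z\in\mathbb R^K:\sum_kz_k=0\}$. We write $p(z)$ for the softmax of $z$, and $\ell(z,y)=-\ln p_y(z)$. A model with parameters $\theta=(W_1,\dots,W_L)$ computes the logits

$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \sigma(t)=\max(t,\alpha t),\quad 0\le\alpha<1 .$$

The case $L=1$ is softmax regression. We take the columns of $W_L$ in $H$, since centering them preserves $p$ and can only decrease the norm. All norms are Euclidean.

The teacher supplies a finite multiset $\mathcal D\subset\mathbb R^d\times[K]$. The learner minimizes

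$$\mathrm{Loss}(\theta)=\Phi(\theta)+\sum_{(x,y)\in\mathcal D}\ell(f_\theta(x),y),\qquad \Phi(\theta)=\frac\lambda2\|\theta\|^2+\sum_{(x,y)\in\mathcal D_0}\ell(f_\theta(x),y). \tag{1}$$

Here $\lambda\ge0$, and $\mathcal D_0$ is a finite honest dataset, possibly empty, whose examples may carry positive weights.

Fix a target $\theta^\dagger$ such that $f=f_{\theta^\dagger}$ is not identically zero. An input is *regular* if no hidden pre-activation of the target vanishes on it. We assume that the honest inputs are regular and that regular inputs are dense. Density holds for all models of Section 4.

**Definition 1.** $\mathrm{TD}(\theta^\dagger)$ is the least size of a dataset $\mathcal D$ for which the global minimizers of (1) are exactly $\theta^\dagger$ and its neuron permutations.

Without honest data, this is the teaching dimension. With honest data, it is the cost of an exact model-targeted attack.

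### 2.1 Forces

The *force* of a regular example is

$$F(x,y)=-\nabla_\theta\,\ell(f_\theta(x),y)\big|_{\theta^\dagger}=\sum_k\big(\mathbf 1[k=y]-p_k(f(x))\big)\nabla_\theta f_k(x).$$

Let $n(g)$ be the least number of regular examples whose forces sum to $g$. This is the cost, in data, of the gradient attack that reports $-g$. Making the target stationary costs $n(\nabla\Phi(\theta^\dagger))$. If $L=1$ and $\lambda>0$, this equals $\mathrm{TD}(\theta^\dagger)$ by strict convexity.

### 2.2 Two Constraints on Forces

Multiplying the incoming weights of a hidden neuron by $e^t$, and its outgoing weights by $e^{-t}$, does not change $f$. Let $\mathrm{Sym}$ be the span of the directions tangent to these rescalings at $\theta^\dagger$. Every force is orthogonal to $\mathrm{Sym}$.

So is $\nabla\Phi(\theta^\dagger)$ if $\lambda=0$, or if the target is *balanced*, meaning that each hidden neuron has equal incoming and outgoing norms. When $\lambda>0$, only balanced targets can be stationary.

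The second constraint is radial. Let $\psi(z,y)=\langle e_y-p(z),z\rangle$. Since $f_{s\theta}=s^Lf_\theta$ for $s>0$,

$$\langle F(x,y),\theta^\dagger\rangle=L\,\psi(f(x),y). \tag{2}$$

We define

$$\tau=\sup_{x,y}\psi(f(x),y)>0,\qquad \rho(g)=\frac{\langle g,\theta^\dagger\rangle}{L\tau},\qquad V=(\mathbb R\theta^\dagger+\mathrm{Sym})^\perp .$$

**Lemma 1** (Liu & Zhu, 2016; Lu et al., 2023)**.** *We have $\psi(z,y)\le\tau_K$, with equality when $z_y-z_k=\tau_K+1$ for all $k\ne y$. In particular, $\tau=\tau_K$ if $f$ maps onto $H$. Moreover, $n(g)\ge\rho(g)$ and $\mathrm{TD}(\theta^\dagger)\ge\rho(\nabla\Phi(\theta^\dagger))$.*

## 3 The Data Cost of a Gradient

Let $I(x)$ be the set of classes that maximize $f(x)$. A *tie* is a regular input with $|I(x)|\ge2$. It is *simple* if $|I(x)|=2$.

Near a simple tie $x_t$ with classes $i_t,j_t$, the activation pattern is constant. The map $x\mapsto(f_{i_t}-f_{j_t})(x)$ thus coincides there with a linear form, whose kernel we denote by $X_t$. Likewise, $x\mapsto\nabla_\theta(f_{i_t}-f_{j_t})(x)$ coincides with a linear map $J_t$.

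A parameter direction $\delta$ *preserves* the tie if $\langle J_t\xi,\delta\rangle=0$ for all $\xi\in X_t$. In words, it does not move this piece of the decision boundary, to first order. The directions in $\mathbb R\theta^\dagger+\mathrm{Sym}$ preserve every simple tie.

**Definition 2.** The target is *$q$-rigid* if there are $q$ simple ties such that every direction preserving all of them lies in $\mathbb R\theta^\dagger+\mathrm{Sym}$.

**Theorem 1** (Data cost of a gradient)**.** *If the target is $q$-rigid, then for every $g\perp\mathrm{Sym}$,*

$$\rho(g)\ \le\ n(g)\ \le\ \max\{\rho(g),0\}+2q+2 .$$

The proof, in Appendix A, treats the gradients in $V$ first and the radial direction second.

### 3.1 From Gradients to Ties

An *emulator of size $k$* is a family of datasets $\mathcal D_R(v)$, indexed by $v\in V$ and $R>0$, with the following properties on every bounded subset of $V$. For large $R$, the dataset consists of $k$ regular examples that depend continuously on $v$. As $R\to\infty$, its total force converges uniformly to $v$.

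**Lemma 2.** *A $q$-rigid target has an emulator of size $2q$.*

*Sketch of proof.* Place two examples far along a tie and give them opposite labels. Their forces nearly cancel. Moving them apart within the boundary leaves a net force that is linear in the displacement. By rigidity, these net forces cover $V$. ∎

### 3.2 From Approximate to Exact Forces

**Lemma 3.** *Fix an emulator and $g\perp\mathrm{Sym}$ with $\rho=\rho(g)>0$. Let $n_0=\lfloor\rho\rfloor+1$, and let $(x_0,y_0)$ be a regular example with $n_0\psi(f(x_0),y_0)>\rho\tau$. There are $s_0\in(0,1)$ and a compact $B\subset V$ with the following property. For every large $R$, there are $s\in[s_0,1]$ and $v\in B$ such that $\mathcal D_R(v)$, together with $n_0$ copies of the anchor $(sx_0,y_0)$, has total force exactly $g$.*

*Sketch of proof.* The scale $s$ controls the radial equation, and $v$ controls the others. A multidimensional intermediate value theorem solves them simultaneously. ∎

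### 3.3 The Poisoning Threshold

Let $\bar g\perp\mathrm{Sym}$ be the gradient of the average honest loss at the target. Following Lu et al. (2023), the target is *$\varepsilon$-reachable* if $\varepsilon\,\mathbb E_\nu[F]=\bar g$ for some distribution $\nu$ on regular examples. Here $\varepsilon$ is the ratio of poisoned to honest data.

**Corollary 1.** *A $q$-rigid target is $\varepsilon$-reachable for every $\varepsilon>\max\{\rho(\bar g),0\}$, and for no $\varepsilon<\rho(\bar g)$.*

Without weight decay, $\langle\bar g,\theta^\dagger\rangle/L$ is the inner product of $W_L$ with its own gradient. When $\tau=\tau_K$, the threshold is therefore the one in the necessary condition of Lu et al.

## 4 Examples of Rigid Models

The results of this section are proved in Appendix B.

### 4.1 Softmax Regression

**Theorem 2.** *Let $L=1$ and let $W$ be the target.*

*(a) If $W$ has rank $K-1$, then it is $K$-rigid and $\tau=\tau_K$.*

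*(b) If $d\ge3$ and the rows of $W$ are the $K$ vertices of a $d$-dimensional simplicial polytope, then $W$ is $(2K-3)$-rigid.*

Part (a) covers almost every target when $d\ge K-1$. When $3\le d<K-1$, part (b) covers almost every target that predicts each class somewhere.

**Corollary 2** (Teaching dimension of softmax regression)**.** *Suppose that there are no honest data, that $\lambda>0$, and that $W$ has rank $K-1$. Then*

$$\max\Big\{K-1,\ \frac{\lambda\|W\|^2}{\tau_K}\Big\}\ \le\ \mathrm{TD}(W)\ \le\ \frac{\lambda\|W\|^2}{\tau_K}+2K+2 .$$

*Moreover, $\mathrm{TD}(W)=K-1$ whenever $\lambda\|W\|^2$ is below a positive constant that depends only on $K$.*

Thus $\mathrm{TD}(W)=\Theta(K+\lambda\|W\|^2/\log K)$, regardless of the dimension and of the conditioning of $W$.

Rigidity cannot be dropped from Theorem 1. Take $d=2$ and the four rows $(\pm a,\pm b)$, with $a>b>0$. The loss splits into two binary losses, so $\tau=2\tau_2$ and $\rho(\lambda W)=2\lambda(a^2+b^2)/\tau_2$. Yet the argument of Lemma 1, applied to the first column alone, gives $\mathrm{TD}(W)\ge4\lambda a^2/\tau_2$. The gap grows linearly with $\lambda$.

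### 4.2 Neural Networks

Let $m_1,\dots,m_{L-1}$ be the hidden widths, and set $m_L=K-1$. The network is *pyramidal* if $d\ge m_1$ and $m_l\ge m_{l+1}+3$ for $1\le l<L$.

A two-layer ReLU network $f(x)=\sum_{j=1}^ma_j\sigma(u_j\cdot x)$ is *nondegenerate* if:

- the vectors $u_j$ are linearly independent;
- each $a_j$ has $K$ distinct entries;
- any $m-2$ of the vectors $a_j$ positively span $H$.

By Wendel's (1962) formula and a union bound, Gaussian weights with $3K\le m\le d$ are nondegenerate with probability tending to one as $m\to\infty$.

**Theorem 3.** *The following targets are $q$-rigid and have $\tau=\tau_K$.*

*(a) Almost every pyramidal network with $0<\alpha<1$, and each of its neuron rescalings, with $q=K+4(m_1+\dots+m_{L-1})$.*

*(b) Every nondegenerate two-layer ReLU network, with $q=K+2m$.*

*Sketch of proof.* The decision boundary bends where a neuron switches. A direction that preserves the pieces around the bend cannot tilt the hyperplane of this neuron. We fix the layers one at a time in this way, until only softmax regression remains. ∎

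The additive term of Theorem 1 thus counts neurons, rather than parameters. At fixed depth, its order is optimal. Indeed, the first-layer block of a force has rank at most one, so $n(\lambda\theta^\dagger)\ge m_1$ for every $\lambda>0$.

## 5 From Stationary Points to Global Minima

A nonconvex learner need not output a given stationary point. We now show that, for two-layer networks, excluding all competitors of the same width costs only boundedly many more examples.

**Theorem 4** (Teaching a ReLU network)**.** *Let $\theta^\dagger$ be a balanced, nondegenerate two-layer ReLU network. Let $\Phi=N\Phi_1$, where $\Phi_1$ has the form in (1) with $\lambda>0$, and suppose that $\rho_1=\rho(\nabla\Phi_1(\theta^\dagger))>0$. There is a constant $C$, depending only on $\theta^\dagger$ and $\Phi_1$, such that for every real $N\ge1$,*

$$N\rho_1\ \le\ \mathrm{TD}(\theta^\dagger)\ \le\ N\rho_1+C .$$

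*In particular, without honest data, $\mathrm{TD}(\theta^\dagger)=\lambda\|\theta^\dagger\|^2/(2\tau_K)+O(1)$ as $\lambda\to\infty$.*

*Sketch of proof.* Distant examples with contradictory labels act as constraints, which force the learner to reproduce the ties of the target. A network that reproduces all ties computes a multiple $cf$, and what remains is a convex problem in $c$. By compactness, finitely many ties suffice. Appendix C gives the full proof. ∎

## 6 Conclusion

For rigid multiclass models, the data cost of a gradient is governed by its component along the target. All other components together cost a number of examples linear in the number of classes and neurons. This yields the exact poisoning threshold of these models, and the teaching dimension of softmax regression and of nondegenerate two-layer ReLU networks up to additive terms.

We have not determined these additive terms exactly, and the constant of Theorem 4 is not explicit. For deeper networks, we prove stationarity only. Bounded inputs, bias terms and learners wider than the target remain open.

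## References

- Bouaziz, W., El-Mhamdi, E.-M., and Usunier, N. Inverting gradient attacks makes powerful data poisoning. arXiv preprint, 2024.
- Carlini, N., Chávez-Saab, J., Hambitzer, A., Rodríguez-Henríquez, F., and Shamir, A. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. *Eurocrypt*, 2025.
- Costa, C. M., Pinheiro, M. E., and Schmidt, M. A convex-analytic reformulation for poisoning attacks on logistic regression. arXiv:2611.17143, 2026.
- Farhadkhani, S., Guerraoui, R., Hoang, L.-N., and Villemaud, O. An equivalence between data poisoning and Byzantine gradient attacks. *ICML*, 2022.
- Goldman, S. and Kearns, M. On the complexity of teaching. *JCSS*, 1995.
- Koh, P. W., Steinhardt, J., and Liang, P. Stronger data poisoning attacks break data sanitization defenses. *Machine Learning*, 2022.
- Kumar, A., Zhang, H., Singla, A., and Chen, Y. The teaching dimension of kernel perceptron. *AISTATS*, 2021.
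- Liu, J. and Zhu, X. The teaching dimension of linear learners. *JMLR*, 2016.
- Lu, Y., Kamath, G., and Yu, Y. Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*, 2023.
- Mei, S. and Zhu, X. Using machine teaching to identify optimal training-set attacks on machine learners. *AAAI*, 2015.
- Rolnick, D. and Kording, K. Reverse-engineering deep ReLU networks. *ICML*, 2020.
- Shephard, G. C. Decomposable convex polyhedra. *Mathematika*, 1963.
- Suya, F., Mahloujifar, S., Suri, A., Evans, D., and Tian, Y. Model-targeted poisoning attacks with provable convergence. *ICML*, 2021.
- Wendel, J. G. A problem in geometric probability. *Mathematica Scandinavica*, 1962.

# Appendix

## A Proof of the Data Cost Theorem

### A.1 Proof of Lemma 1

Let $t_k=z_y-z_k$. Then

$$\psi(z,y)=\frac{\sum_{k\ne y}t_ke^{-t_k}}{1+\sum_{k\ne y}e^{-t_k}} .$$

So $\psi(z,y)\le\tau_K$ is equivalent to $\sum_{k\ne y}(t_k-\tau_K)e^{-t_k}\le\tau_K$. Each term is at most $e^{-\tau_K-1}=\tau_K/(K-1)$, with equality at $t_k=\tau_K+1$.

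The bound on $n(g)$ follows from (2). Finally, $s\mapsto\mathrm{Loss}(s\theta^\dagger)$ is smooth for $s>0$, even if $\mathcal D$ contains irregular inputs. If $\theta^\dagger$ is a minimizer, the derivative vanishes at $s=1$. Hence $\langle\nabla\Phi(\theta^\dagger),\theta^\dagger\rangle=L\sum_{\mathcal D}\psi(f(x),y)\le L\tau|\mathcal D|$. ∎

### A.2 Proof of Lemma 2

Rigidity says that $\sum_tJ_tX_t$ has orthogonal complement $V^\perp$, so this sum equals $V$. Choose linear maps $\xi_t:V\to X_t$ with $\sum_tJ_t\xi_t(v)=v$. Let $\mathcal D_R(v)$ consist of the examples

$$(Rx_t+\xi_t(v),\ i_t)\quad\text{and}\quad(Rx_t-\xi_t(v),\ j_t),\qquad t=1,\dots,q. \tag{3}$$

For bounded $v$ and large $R$, both inputs have the activation pattern of $x_t$. Their logits $i_t$ and $j_t$ are equal, and exceed all others by at least $\kappa R$, for a fixed $\kappa>0$. The softmax is thus $(e_{i_t}+e_{j_t})/2+O(e^{-\kappa R})$, while the gradients of the logits are $O(R)$. The force of the pair is

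$$\tfrac12J_t(Rx_t+\xi_t)-\tfrac12J_t(Rx_t-\xi_t)+O(Re^{-\kappa R})=J_t\xi_t+O(Re^{-\kappa R}).$$

Summing over $t$ proves the lemma. ∎

### A.3 Proof of Lemma 3

We use the Poincaré–Miranda theorem: a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $i$, its $i$-th component is negative on one face normal to the $i$-th axis and positive on the opposite face.

Let $\Psi_R(s,v)$ be the total force minus $g$, and let $\pi$ be the orthogonal projection onto $V$. Since $\Psi_R\perp\mathrm{Sym}$, it vanishes as soon as $\langle\Psi_R,\theta^\dagger\rangle=0$ and $\pi\Psi_R=0$. Uniformly for bounded $v$,

$$\langle\Psi_R,\theta^\dagger\rangle=L\big(n_0\psi(sf(x_0),y_0)-\rho\tau\big)+o(1),\qquad \pi\Psi_R=v+b(s)+o(1), \tag{4}$$

where $b(s)=\pi(n_0F(sx_0,y_0)-g)$.

Choose $s_0\in(0,1)$ so small that $n_0\psi(s_0f(x_0),y_0)<\rho\tau$. In orthonormal coordinates on $V$, let $B$ be the centered cube of half-side $1+\max_{[s_0,1]}\|b\|$. For large $R$, (4) gives the required signs on the faces of $[s_0,1]\times B$. ∎

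### A.4 Proofs of Theorem 1 and Corollary 1

The lower bound is Lemma 1. If $\rho(g)>0$, an anchor as in Lemma 3 exists, because $n_0>\rho(g)$ and regular inputs are dense. Lemmas 2 and 3 give $n(g)\le\lfloor\rho(g)\rfloor+1+2q$.

If $\rho(g)\le0$, take a regular $x$ with $f(x)\ne0$, and a class $y$ with the smallest logit. As $s$ goes from $0$ to $\infty$, $\psi(sf(x),y)$ goes continuously from $0$ to $-\infty$. By (2), some $s>0$ satisfies $\rho(g-F(sx,y))=1/2$. The first case then gives $n(g)\le2q+2$. This proves Theorem 1. For $g=0$, the construction yields a nonempty dataset with total force zero.

In Corollary 1, necessity follows from (2). Let $\varepsilon>\max\{\rho(\bar g),0\}$. For large $N$, Theorem 1 gives at most $N\varepsilon$ examples with total force $N\bar g$. Give each of them mass $1/(N\varepsilon)$, and spread the remaining mass uniformly over a dataset with total force zero. ∎

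## B Proofs of Rigidity

Let $r_i=e_i-e_{i+1}$, with indices modulo $K$.

**Lemma 4.** *Let $P,Q:\mathbb R^d\to H$ be linear, with $P$ onto. If each $r_i^\top Q$ vanishes on the kernel of $r_i^\top P$, then $Q$ is a multiple of $P$.*

*Proof.* Write $r_i^\top Q=c_ir_i^\top P$. Summing over $i$ gives $(\sum_ic_ir_i)^\top P=0$. As $P$ is onto $H$, we get $\sum_ic_ir_i=0$, so all $c_i$ are equal. The claim follows because the $r_i$ span $H$. ∎

### B.1 Proofs of Theorem 2 and Corollary 2

**Part (a).** Since $W$ is onto $H$, we have $\tau=\tau_K$, and each pair $\{i,i+1\}$ has a simple tie. By Lemma 4, a direction that preserves these $K$ ties is a multiple of $W$.

**Part (b).** Let $w_k$ be the rows of $W$. Each edge $\{i,j\}$ of the polytope is exposed by some input, which is a simple tie. Preserving it means that $\delta w_i-\delta w_j$ is a multiple of $w_i-w_j$.

Start with one edge. There are $c\in\mathbb R$ and $b\in\mathbb R^d$ such that $\delta w_k=cw_k+b$ on the set $U$ of its endpoints. We enlarge $U$ one vertex at a time.

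While $U\ne[K]$, some facet contains two vertices $i,j\in U$ and a vertex $k\notin U$. Otherwise, every facet with two vertices in $U$ would lie in $U$. Adjacent facets share $d-1\ge2$ vertices and the adjacency graph of facets is connected, so all facets would lie in $U$.

This facet is a simplex, so $\{i,k\}$ and $\{j,k\}$ are edges. If their ties are preserved, $\delta w_k-cw_k-b$ is a multiple of both $w_k-w_i$ and $w_k-w_j$, and hence is zero. We add $k$ to $U$.

The process uses $1+2(K-2)$ ties. At the end, centering gives $b=0$. ∎

**Corollary 2.** Apply Theorem 1 to $g=\lambda W$. Each force $(e_y-p(Wx))x^\top$ has rank at most one, which gives the lower bound $K-1$.

For the last claim, consider the map

$$H^{K-1}\to H\otimes H,\qquad(z_1,\dots,z_{K-1})\mapsto\sum_{y<K}(e_y-p(z_y))z_y^\top .$$

Its derivative at zero is invertible, because the vectors $e_y-\mathbf 1/K$, $y<K$, form a basis of $H$. Its image therefore contains $\lambda WW^\top$ when $\lambda\|W\|^2$ is small. For the corresponding $z_y$, the $K-1$ examples $(W^+z_y,y)$ have total force $\lambda WW^\top(W^+)^\top=\lambda W$, where $W^+$ is the pseudoinverse. ∎

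### B.2 Proof of Theorem 3(a)

We use two conditions.

1. For each $l$, any $m_l$ columns of $W_l$ are linearly independent.
2. For all $i\ne j$, all $l<L$ and all diagonal matrices $D_k$ with diagonal entries in $\{\alpha,1\}$, the vector $(e_i-e_j)^\top W_LD_{L-1}W_{L-1}\cdots D_{l+1}W_{l+1}$ has no zero entry.

They exclude the zeros of finitely many nonzero polynomials, and are invariant under neuron rescaling. By condition 1, every layer is an open map, so regular inputs are dense.

**Choosing inputs.** Let $l\ge2$, and let $T$ be a set of at most two coordinates of $\mathbb R^{m_{l-1}}$. For any $w$ in the output space of $W_l$, the solutions of $W_lv=w$ that vanish on $T$ form a nonempty affine space. No other coordinate is constant on it, since any $m_{l-1}-3$ columns span the output space. Some solution thus vanishes exactly on $T$.

Now $\sigma$ is a bijection that fixes zero. Solving backwards, every logit vector is attained at a regular input, so $\tau=\tau_K$. It is also attained at an input where exactly two prescribed pre-activations vanish, both in the first layer.

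We prove rigidity by induction on $L$. The base case is Theorem 2(a).

**The first layer.** Let $u_\nu$ be the rows of $W_1$, and let $h_\nu=u_\nu\cdot x$. These linear forms are independent. Fix a neuron $j$ and another neuron $k$. Take $x^\circ$ with $I(x^\circ)=\{1,2\}$, at which only $h_j$ and $h_k$ vanish. Near $x^\circ$,

$$f_1-f_2=\sum_\nu\mu_\nu\,\sigma(h_\nu),$$

where each $\mu_\nu$ is a polynomial in the later weights and is nonzero by condition 2.

Give $h_j$ and $h_k$ small values of prescribed signs, and adjust a third coordinate to restore $f_1=f_2$. This yields four simple ties. At each, with slopes $\sigma'_\nu\in\{\alpha,1\}$, preservation by $\delta$ means that

$$\sum_\nu\sigma'_\nu(\delta\mu_\nu\,h_\nu+\mu_\nu\,\delta u_\nu\cdot x)=0\quad\text{whenever}\quad\sum_\nu\sigma'_\nu\mu_\nu h_\nu=0 .$$

Restrict to $h_j=0$, and subtract the identities for the two values of $\sigma'_j$. We get $\delta u_j\cdot x=0$ on the subspace $\{h_j=0,\ \sum_{\nu\ne j}\sigma'_\nu\mu_\nu h_\nu=0\}$. The two values of $\sigma'_k$ give distinct hyperplanes of $\{h_j=0\}$, which together span it. Hence $\delta u_j$ is a multiple of $u_j$.

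With $4m_1$ ties, and after subtracting an element of $\mathrm{Sym}$, we may therefore assume that $\delta W_1=0$.

**The later layers.** They form a network that satisfies the same hypotheses. Take its ties from the induction hypothesis. By condition 2, their hyperplanes $X_t$ are not coordinate hyperplanes. We may thus move each tie slightly within $X_t$, so that it has no zero coordinate.

Each tie then lifts to a simple tie of $f$, near which $x\mapsto\sigma(W_1x)$ coincides with a surjective linear map. As $\delta W_1=0$, preserving the lifted ties implies that $(\delta W_2,\dots,\delta W_L)$ preserves the original ones. So $\delta\in\mathbb R(0,W_2,\dots,W_L)+\mathrm{Sym}$.

Finally, summing the rescaling directions of each layer shows that the vectors $(0,\dots,W_l,\dots,0)$ are congruent modulo $\mathrm{Sym}$. Hence $\delta\in\mathbb R\theta^\dagger+\mathrm{Sym}$. ∎

### B.3 Proof of Theorem 3(b)

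Let $h_j=u_j\cdot x$. For $S\subseteq[m]$, let $\Omega_S$ be the open cone where $h_j>0$ for $j\in S$ and $h_j<0$ otherwise.

If $|S|\ge m-2$, the vectors $(a_j)_{j\in S}$ positively span $H$. Zero, and hence every vector of $H$, is then a strictly positive combination of them. So $f(\Omega_S)=H$. In particular, $\tau=\tau_K$, and $\Omega_S$ contains a simple tie for every pair of classes.

Take a tie in $\Omega_{[m]}$ for each pair $\{i,i+1\}$. For each $j$ modulo $m$, take a $\{1,2\}$-tie in $\Omega_{[m]\setminus\{j\}}$ and another in $\Omega_{[m]\setminus\{j,j+1\}}$. Let $\delta$ preserve these $K+2m$ ties.

On $\Omega_S$, the derivative of $f$ along $\delta$ is the linear map $\sum_{j\in S}M_j$, where $M_j=\delta a_j\,u_j^\top+a_j\,\delta u_j^\top$. By Lemma 4, after subtracting a multiple of $\theta^\dagger$, we have $\sum_jM_j=0$.

The forms $\eta_j=(r_1\cdot a_j)u_j^\top$ are independent. The two other families of ties give

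$$r_1^\top M_j=c_j\sum_{\nu\ne j}\eta_\nu,\qquad r_1^\top(M_j+M_{j+1})\in\mathbb R\sum_{\nu\ne j,j+1}\eta_\nu .$$

Comparing the coefficients of $\eta_{j+1}$ gives $c_j=0$. Thus $r_1^\top M_j=0$, and $\delta u_j$ is a multiple of $u_j$.

Subtracting an element of $\mathrm{Sym}$ leaves the $M_j$ unchanged and makes every $\delta u_j$ zero. Then $\sum_j\delta a_j\,u_j^\top=0$, so every $\delta a_j$ is zero too. ∎

## C Proof of Global Optimality

Throughout, the target is as in Theorem 4, and we keep the notation of B.3. A parameter $\theta$ *respects* a tie $x$ if $f_\theta(x)$ is constant on $I(x)$. Let $Z$ be the set of parameters that respect all ties, simple or not.

### C.1 The Ties Determine the Network

**Lemma 5.** *If $\theta\in Z$, then $f_\theta=cf$ for some $c\in\mathbb R$. If $c\ne0$, the neurons of $\theta$ are, up to order, $(ca_j/\kappa_j,\ \kappa_ju_j)$ with $\kappa_j>0$.*

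*Proof.* Group the neurons of $\theta$ by hyperplane, using $\sigma(-t)=\sigma(t)-t$. This writes $f_\theta$ as a linear map plus $\sum_{k=1}^{m'}b_k\sigma(v_k\cdot x)$, where $m'\le m$, each $b_k\neq0$, and the hyperplanes are distinct.

On $\Omega_\varnothing$, all classes tie, so $f_\theta=0$ there. None of the hyperplanes meets this open convex cone, since $f_\theta$ is not differentiable at their generic points. Orient each $v_k$ to be negative on $\Omega_\varnothing$. The linear part then vanishes, and each $v_k\cdot x$ is a nonnegative combination of the $h_j$. In the coordinates $h\in\mathbb R^m$, we may thus write

$$f_\theta=\sum_kb_k\,\sigma(v_k\cdot h),\qquad v_k\in\mathbb R^m_{\ge0}.$$

On $\Omega_{[m]}$, both networks are linear. The simple ties of each pair form a nonempty open part of a hyperplane there. Lemma 4 gives

$$\sum_kb_kv_k^\top=cA,\qquad A=(a_1,\dots,a_m). \tag{5}$$

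Let $\beta_j\sigma(h_j)$ be the term of $f_\theta$ with hyperplane $\{h_j=0\}$, where $\beta_j=0$ if there is none. Choose $h_\nu>0$ for $\nu\ne j$ with $\sum_{\nu\ne j}a_\nu h_\nu=0$, and set $h_j=-t<0$. All classes tie at this input. For small $t$, all other terms of $f_\theta$ are active, so (5) gives $0=f_\theta=-t(ca_j-\beta_j)$. Hence $\beta_j=ca_j$.

*Case $c\ne0$.* The $m$ hyperplanes $\{h_j=0\}$ use up all the neurons of $\theta$. So $f_\theta=cf$, and the neurons compute $ca_j\sigma(\pm h_j)$. Vanishing on $\Omega_\varnothing$ forces all signs to be positive.

*Case $c=0$.* Suppose that $m'\ge1$. As all $\beta_j$ vanish, $v_1$ has two positive entries, say $j$ and $j'$. Choose classes $i,i'$ with $b_{1,i}\ne b_{1,i'}$. Consider the sets

$$S=[m]\setminus\{j\}\qquad\text{and}\qquad S=[m]\setminus\{j,\nu\},\quad\nu\notin\{j,j'\}.$$

For each of them, the simple $\{i,i'\}$-ties in $\Omega_S$ form a nonempty, relatively open, convex subset $T_S$ of the hyperplane with normal

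$$\zeta_S=\sum_{l\in S}(a_{l,i}-a_{l,i'})\,e_l\in\mathbb R^m .$$

The coordinates outside $S$ range freely over the negative reals in $T_S$. Since $j\notin S$ and $j'\in S$, the form $v_1\cdot h$ takes both signs on $T_S$.

Now $(f_\theta)_i-(f_\theta)_{i'}$ vanishes on $T_S$, so another term must cancel the kink of the first. Some $v_k$ with $k\ne1$ is therefore proportional to $v_1$ on $\zeta_S^\perp$. As $v_k$ and $v_1$ are not proportional on $\mathbb R^m$, we get $\zeta_S\in\mathrm{span}(v_1,v_k)$.

These vectors $\zeta_S$ span all coordinates other than $j$, and the $j$-th entry of $v_1$ is positive. So the $v_k$ span $\mathbb R^m$. There are at most $m$ of them, so they are independent. Then (5) gives $b_k=0$, a contradiction. Hence $f_\theta=0$. ∎

### C.2 Finitely Many Ties Suffice

Choose $x_0\in\Omega_{[m]}$ with $\psi(f(x_0),1)=\tau_K$. Define

$$\mathcal A=\{(\omega,s)\in[\rho_1,\rho_1+1]\times[0,1]:\ \omega\,\psi(sf(x_0),1)=\rho_1\tau_K\},$$

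$$E_{\omega,s}(\theta)=\Phi_1(\theta)+\omega\,\ell(f_\theta(sx_0),1).$$

The set $\mathcal A$ is compact, does not depend on $N$, and contains only pairs with $s>0$.

By Theorem 3(b), there are simple ties $x_1,\dots,x_e$ whose gradients $J_tx_t$ form a basis of $V$. Indeed, the ties near a simple tie span its hyperplane. Let $\Delta_t(\theta)=f_\theta(x_t)_{i_t}-f_\theta(x_t)_{j_t}$.

**Lemma 6.** *There are further ties $x_{e+1},\dots,x_{e'}$ with the following property. If $\theta$ respects $x_1,\dots,x_{e'}$ and $E_{\omega,s}(\theta)\le E_{\omega,s}(\theta^\dagger)$ for some $(\omega,s)\in\mathcal A$, then $\theta$ is a permutation of $\theta^\dagger$.*

*Proof.* First let $\theta\in Z$, with $f_\theta=cf$. Lemma 5 and balancedness give $\|\theta\|^2\ge|c|\,\|\theta^\dagger\|^2$. When $c=1$, equality holds only for permutations of $\theta^\dagger$. Thus $E_{\omega,s}(\theta)\ge\varphi(c)$, where

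$$\varphi(c)=\tfrac\lambda2|c|\,\|\theta^\dagger\|^2+\sum_{\mathcal D_0}\ell(cf(x),y)+\omega\,\ell(csf(x_0),1).$$

This function is convex, and its last term has a positive second derivative. Moreover, $\varphi(1)=E_{\omega,s}(\theta^\dagger)$ and $\varphi'(1)=\rho_1\tau_K-\omega\psi(sf(x_0),1)=0$. So the conclusion of the lemma holds for $\theta\in Z$.

Near $\theta^\dagger$, the equations $\Delta_1=\dots=\Delta_e=0$ define a manifold with tangent space $V^\perp$. It contains the parameters

$$\theta(c,\gamma)=\big(\sqrt c\,e^{\gamma_j}a_j,\ \sqrt c\,e^{-\gamma_j}u_j\big)_{j\le m}\in Z . \tag{6}$$

The derivative of (6) at $(1,0)$ is an isomorphism onto $V^\perp$. So on some open neighborhood of $\theta^\dagger$, these $e$ equations imply $\theta\in Z$. Let $\mathcal U$ be the union of the permuted copies of this neighborhood.

Consider the parameters $\theta\notin\mathcal U$ with $E_{\omega,s}(\theta)\le E_{\omega,s}(\theta^\dagger)$ for some $(\omega,s)\in\mathcal A$. They form a compact set, because $\lambda>0$, and this set is disjoint from $Z$. Each of its points violates some tie, which is an open condition. A finite subcover provides $x_{e+1},\dots,x_{e'}$. ∎

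### C.3 Proof of Theorem 4

The lower bound is Lemma 1. Fix $N\ge1$, and let $n_0=\lfloor N\rho_1\rfloor+1$ and $\omega=n_0/N$.

**The dataset.** For $v=\sum_{t\le e}\beta_tJ_tx_t$, take the examples (3) with $\xi_t=\beta_tx_t$. Add $(Rx_t,y)$ for all $t>e$ and $y\in I(x_t)$. The added examples have total force $o(1)$, because their softmax is exponentially close to uniform on $I(x_t)$. As in A.2, we obtain an emulator, of size at most $Ke'$.

Apply Lemma 3 with $g=\nabla\Phi(\theta^\dagger)$ and the anchor $(x_0,1)$. For large $R$, it gives bounded parameters $(s_R,\beta_R)$ for which $\theta^\dagger$ is stationary. Along a subsequence, they converge to some $(s,\beta)$, and $(\omega,s)\in\mathcal A$ by (4).

The dataset has at most $N\rho_1+1+Ke'$ examples. We show that it teaches $\theta^\dagger$ for large $R$ in this subsequence.

**Decomposing the loss.** For $y\in I\subseteq[K]$, let $\bar z$ be the mean of $z$ over $I$. Then

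$$\ell(z,y)=\ln|I|-(z_y-\bar z)+\ln\Big(\frac1{|I|}\sum_{k\in I}e^{z_k-\bar z}\Big)+\ln\Big(1+\frac{\sum_{k\notin I}e^{z_k}}{\sum_{k\in I}e^{z_k}}\Big).$$

Apply this to each example of the emulator, with $I=I(x_t)$. Let $Q_R\ge0$ be the sum of the third terms, and $Y_R\ge0$ the sum of the fourth terms. Up to a constant independent of $R$,

$$\mathrm{Loss}_R=G_R+Q_R+Y_R,\qquad G_R=NE_{\omega,s_R}-\sum_{t\le e}\beta_{R,t}\Delta_t .$$

The three parts behave as follows.

- $G_R$ converges to $G=NE_{\omega,s}-\sum_t\beta_t\Delta_t$, uniformly on bounded sets and in $C^2$ near $\theta^\dagger$.
- $Y_R\to0$ in $C^2$ near $\theta^\dagger$, because the classes outside $I(x_t)$ trail by a margin proportional to $R$ there.
- Each term of $Q_R$ is a convex function of $w=(z_k-\bar z)_{k\in I}$, with a nondegenerate minimum of value zero at $w=0$. It is thus at least a constant times $\min(\|w\|^2,\|w\|)$.

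In particular, $Q_R$ and its gradient vanish at $\theta^\dagger$, so $\nabla(G_R+Y_R)(\theta^\dagger)=0$ and $\nabla G(\theta^\dagger)=0$. Also, for any $\Lambda$ and any bounded set, $Q_R\ge\Lambda\sum_t\Delta_t^2$ on this set once $R$ is large.

**Local uniqueness.** Along (6),

$$G(\theta(c,\gamma))=N\Big(\varphi(c)+\lambda c\sum_j\|a_j\|^2(\cosh2\gamma_j-1)\Big).$$

This has a positive definite Hessian at $(1,0)$. Since $\nabla G(\theta^\dagger)=0$, the Hessian of $G$ is positive definite on $V^\perp$.

The Hessian of $\sum_t\Delta_t^2$ at $\theta^\dagger$ is positive semidefinite, with kernel $V^\perp$. So for some $\Lambda$, the function $G+\Lambda\sum_t\Delta_t^2$ has a positive definite Hessian at $\theta^\dagger$.

On a fixed ball $\mathcal B$ around $\theta^\dagger$, and for all large $R$, the function $G_R+Y_R+\Lambda\sum_t\Delta_t^2$ is then strictly convex and stationary at $\theta^\dagger$. It lies below $\mathrm{Loss}_R$ on $\mathcal B$, with equality at $\theta^\dagger$. Hence $\theta^\dagger$ is the only minimizer of $\mathrm{Loss}_R$ in $\mathcal B$.

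**Global uniqueness.** Global minimizers exist because $\lambda>0$. Suppose that, for arbitrarily large $R$, some minimizer $\theta_R$ is not a permutation of $\theta^\dagger$. The values $\mathrm{Loss}_R(\theta^\dagger)$ are bounded, so weight decay bounds $\theta_R$. Pass to a subsequence converging to some $\theta_\infty$. We have

$$G_R(\theta_R)+Q_R(\theta_R)\le G_R(\theta^\dagger)+o(1).$$

Thus $Q_R(\theta_R)$ is bounded, which forces $\theta_\infty$ to respect $x_1,\dots,x_{e'}$. Taking limits then gives $E_{\omega,s}(\theta_\infty)\le E_{\omega,s}(\theta^\dagger)$.

By Lemma 6, $\theta_\infty$ is a permutation of $\theta^\dagger$. So for large $R$, a permutation of $\theta_R$ lies in $\mathcal B$, and must equal $\theta^\dagger$. This contradiction proves the theorem, with $C=1+Ke'$. ∎
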